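\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}

\title{Generalization for slowly mixing processes:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maurer (2023) stated a generalization bound for stationary $\varphi$-mixing
processes with the confidence term $e\ln(1/\delta)/(n-\tau)$, in which the mixing
time $\tau$ is merely subtracted from the sample size. The statement cannot be
proved in full, because it is false for every $\tau\geq3$. We give a short proof
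of the bound with $4\tau/3$ in place of $e$, and a two-valued example showing that
no constant below $\tau$ is possible. For $\tau\leq2$, which includes iid samples,
our bound implies the original one, read with two index misprints corrected. The
proof thus covers every $\tau$ for which that theorem is true. It rests on one
convexity estimate, the inequality of arithmetic and geometric means, and Markov's
inequality.
\end{abstract}

\section{Introduction}

A hypothesis that fits the observations and varies little around them has small
risk, provided that new data usually fall near the observations. To turn this into
a guarantee one has to estimate, from the sample itself, how far new data will be
from it. For independent observations in a metric space this is a version of the
missing mass problem, for which a sequential estimator was given in
\cite{maurer2022}.

Dependent observations are commonly handled by cutting the sample into nearly
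independent blocks (\cite{yu1994}, \cite{mohri2008}). If dependence fades after
$\tau$ steps, the required sample size is then multiplied by $\tau$. The main
result of Maurer's paper \cite[Theorem 3.2]{maurer2023} was designed to avoid this
factor.

The simplest case is a class $\cF$ of $L$-Lipschitz functions from a separable
metric space $(\cX,d)$ to $[0,1]$. The assertion is that, outside an event of
probability $\delta$, all $f\in\cF$ satisfy
\begin{equation*}
\E[f(X)]\leq\max_{i\leq n-\tau}f(X_i)
+\frac{2L}{n-\tau}\sum_{k=\tau+1}^{n}\min_{i\leq k-\tau}d(X_k,X_i)
+\varphi(\tau)+L\operatorname{diam}(\cX)\frac{c\ln(1/\delta)}{n-\tau}.
\end{equation*}
Here $X$ is a fresh draw from the invariant distribution, $\varphi(\tau)$ is the
mixing coefficient, and \cite{maurer2023} claims $c=e$. We show that the general
theorem holds with $c=4\tau/3$ and fails with any $c<\tau$. Since $8/3<e<3$, the
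value $c=e$ is admissible exactly when $\tau\leq2$. We know of no earlier
correction, and of no other proof of the theorem.

The tools are classical. The exponential estimate for adapted $[0,1]$-valued
variables is of the kind used by Freedman \cite{freedman1973}. Bounding an
exponential by its chord, and treating residue classes of indices separately
before recombining them by convexity, both go back to Hoeffding
\cite{hoeffding1963} (see also \cite{janson2004}). Residue classes have been used
for learning from mixing data in \cite{agarwal2013} and \cite{abeles2024}. The
estimators and the reduction of generalization to the missing mass are Maurer's
(\cite{maurer2022}, \cite{maurer2023}). For Markov chains, the missing mass and
related functionals can be estimated with mean squared error of the order of the
mixing time divided by $n$, and this rate is optimal (\cite{pananjady2024},
\cite{nakul2026}, \cite{skorski2026}). Those lower bounds concern two-sided
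estimation, and do not by themselves exclude a one-sided bound like the one above.

Our contribution is therefore a short proof of the theorem where it is true, a
counterexample where it is not, and a replacement for all $\tau$ whose confidence
term is optimal up to the factor $4/3$. We also give a recurrence condition under
which the dependence on $\tau$ does become additive.

\section{Notation and preliminaries}

We write $[m]=\{1,\dots,m\}$ and use the conventions $\min\emptyset=\infty$,
$\max\emptyset=0$ and $0\cdot\infty=0$. Let $(\cX,\sigma)$ be a measurable space.
By a \emph{loss class} we mean any nonempty collection $\cF$ of measurable maps
$\cX\to[0,\infty)$. The supremum norm is $\|\cdot\|_\infty$, and
$\|\cF\|_\infty=\sup_{f\in\cF}\|f\|_\infty$.

The process $\mathbf{X}=(X_i)_{i\in\mathbb{N}}$ is defined on a probability space
$\Omega$, takes values in $\cX$, and is stationary with marginal $\pi$. We put
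$\mathbf{X}_1^k=(X_1,\dots,X_k)$, let $\sigma_k$ be the $\sigma$-field generated by
$\mathbf{X}_1^k$, and abbreviate $\pi(h)=\int h\,d\pi$. For $\tau\in\mathbb{N}$ let
\begin{equation}\label{eq:phi}
\varphi(\tau)=\sup\bigl\{|\Pr\{X_k\in A\mid C\}-\pi(A)|:\
k>\tau,\ A\in\sigma,\ C\in\sigma_{k-\tau},\ \Pr C>0\bigr\}.
\end{equation}
As in \cite{maurer2023}, only one future coordinate is involved, so this is at most
the usual $\varphi$-mixing coefficient \cite{bradley2005}.

The definition extends from fixed sets to functions determined by the past. This
routine fact is verified in Section \ref{app:mixing}. We suppress the argument
$\omega\in\Omega$ of a random function.

\begin{lemma}\label{lem:mixing}
If $k>\tau$ and $h:\Omega\times\cX\to[0,1]$ is
$\sigma_{k-\tau}\otimes\sigma$-measurable, then almost surely
$\E[h(X_k)\mid\sigma_{k-\tau}]\geq\pi(h)-\varphi(\tau)$.
\end{lemma}

\section{Gauge pairs and generalization}

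\begin{definition}[\cite{maurer2023}]
Let $g:\cX\times\cX\to[0,\infty]$ be measurable and vanish exactly on the diagonal,
and let $\Phi:\cF\times\cX\to[0,\infty]$ be measurable in its second argument. We
call $(g,\Phi)$ a gauge pair for the loss class $\cF$ if
\begin{equation*}
f(y)\leq g(y,x)+\Phi(f,x)\qquad\text{for all }f\in\cF\text{ and }x,y\in\cX .
\end{equation*}
\end{definition}

\textbf{Example.} For $L$-Lipschitz functions take $g=Ld$ and $\Phi(f,x)=f(x)$,
which leads to the inequality in the introduction. Gauge pairs for smooth and for
unconstrained classes are discussed in \cite[Section 4]{maurer2023}.

\medskip
Given $n>\tau$ and a fixed set $B\subseteq[n-\tau]$ of discarded indices, define
\begin{equation*}
\Phi_B(f)=\max_{i\in[n-\tau]\setminus B}\Phi(f,X_i),\qquad
d_k(x)=\min_{i\in[k-\tau]\setminus B}g(x,X_i)\quad(\tau<k\leq n),
\end{equation*}
and the missing mass estimates
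\begin{equation*}
G_t=\frac1{n-\tau}\sum_{k=\tau+1}^n\mathbf{1}\{d_k(X_k)>t\},\qquad
G=\frac1{n-\tau}\sum_{k=\tau+1}^n d_k(X_k).
\end{equation*}

\begin{theorem}\label{thm:main}
Let $\mathbf{X}$ be stationary with marginal $\pi$, let $X\sim\pi$ be independent of
$\mathbf{X}$, and let $\cF$ be a loss class with gauge pair $(g,\Phi)$. Fix
$\tau\in\mathbb{N}$, $n>\tau$, $B\subseteq[n-\tau]$, $\delta\in(0,1)$ and
$c\geq4\tau/3$.

(i) For each $t>0$, with probability at least $1-\delta$, all $f\in\cF$ satisfy
\begin{equation*}
\Pr\{f(X)>\Phi_B(f)+t\mid\mathbf{X}_1^n\}
\leq2G_t+\varphi(\tau)+\frac{c\ln(1/\delta)}{n-\tau}.
\end{equation*}

(ii) With probability at least $1-\delta$, all $f\in\cF$ satisfy
\begin{equation*}
\E[f(X)]\leq\Phi_B(f)+2G+\|\cF\|_\infty\,\varphi(\tau)
+\|g\|_\infty\frac{c\ln(1/\delta)}{n-\tau}.
\end{equation*}
\end{theorem}

\textbf{Remark 1.} Theorem 3.2 of \cite{maurer2023} is this statement with $c=e$
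for all $\tau$, apart from two index misprints. Its part (ii) prints $[n-\tau]$ for
$[k-\tau]$ in the minimum, although its proof uses $[k-\tau]$. Its definition of
$\varphi(\tau)$ conditions on the indices $i<k-\tau$, although its proof conditions
on $i\leq k-\tau$, as in \eqref{eq:phi}. Section \ref{app:misprints} shows that
both corrections are necessary. For $\tau\in\{1,2\}$ we may take $c=e$ and obtain
that theorem with no further hypothesis.

\textbf{Remark 2.} The argument in \cite{maurer2023} uses a Bernstein-type
inequality, derived following \cite{beygelzimer2011} from a conditional variance
bound, the monotonicity of $(e^x-1-x)/x^2$ and the optimization of a parameter. It
also substitutes a sample-dependent threshold into an inequality between
conditional probabilities, and integrates over thresholds to reach (ii). Below, a
single chord inequality replaces the Bernstein argument. The loss class is removed
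by a pointwise inequality before any conditioning, and (i) and (ii) are two
instances of one estimate.

\medskip
The probabilistic content of the theorem is the following lemma.

\begin{lemma}\label{lem:tail}
Let $\sigma_1\subseteq\dots\subseteq\sigma_n$ be any filtration, $1\leq\tau<n$ and
$\delta\in(0,1)$. For $\tau<k\leq n$ let $R_k$ be $\sigma_k$-measurable with values
in $[0,1]$, and put $p_k=\E[R_k\mid\sigma_{k-\tau}]$. With probability at least
$1-\delta$,
\begin{equation*}
\sum_k p_k\leq2\sum_k R_k+\frac{4\tau}{3}\ln(1/\delta).
\end{equation*}
\end{lemma}

\begin{proof}
By convexity $4^{-r}\leq1-3r/4$ on $[0,1]$. So the $\sigma_k$-measurable variable
$Z_k=e^{3p_k/4}\,4^{-R_k}$ satisfies
\begin{equation*}
\E[Z_k\mid\sigma_{k-\tau}]\leq e^{3p_k/4}(1-3p_k/4)\leq1 .
\end{equation*}
Let $W_j$ be the product of the $Z_k$ with $k\equiv j\pmod\tau$. Removing its
factors by conditioning, from the last to the first, gives $\E W_j\leq1$. The
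geometric mean $(\prod_kZ_k)^{1/\tau}$ of $W_1,\dots,W_\tau$ is at most their
arithmetic mean, so its expectation is also at most $1$. By Markov's inequality
$\prod_kZ_k\leq\delta^{-\tau}$ with probability at least $1-\delta$. Take
logarithms and use $\ln4<3/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The definition of a gauge pair gives, on every sample path,
\begin{equation}\label{eq:envelope}
f(x)\leq\Phi_B(f)+d_n(x)\qquad\text{for all }f\in\cF,\ x\in\cX .
\end{equation}
Let $u:[0,\infty]\to[0,1]$ be nondecreasing and put $R_k=u(d_k(X_k))$. The function
$d_k$ is determined by $\mathbf{X}_1^{k-\tau}$, and $d_k\geq d_n$. By Lemma
\ref{lem:mixing},
\begin{equation*}
p_k\geq\pi(u\circ d_k)-\varphi(\tau)\geq\pi(u\circ d_n)-\varphi(\tau).
\end{equation*}
Lemma \ref{lem:tail} now shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\pi(u\circ d_n)\leq\frac2{n-\tau}\sum_{k=\tau+1}^nu(d_k(X_k))
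+\varphi(\tau)+\frac{c\ln(1/\delta)}{n-\tau}.
\end{equation}

For (i) take $u(r)=\mathbf{1}\{r>t\}$. By \eqref{eq:envelope} the probability to be
bounded is at most $\pi(u\circ d_n)$.

For (ii) we may assume $\|g\|_\infty<\infty$ and $B\neq[n-\tau]$, since otherwise
the right hand side is infinite. Then $d_n\leq\|g\|_\infty$, so with
$b=\min\{\|\cF\|_\infty,\|g\|_\infty\}$ inequality \eqref{eq:envelope} improves to
$f\leq\Phi_B(f)+\min\{d_n,b\}$. If $b=0$ we are done. Otherwise take
$u(r)=\min\{r/b,1\}$, so that $\E[f(X)]\leq\Phi_B(f)+b\,\pi(u\circ d_n)$. Multiply
\eqref{eq:master} by $b$ and use $b\,u(r)\leq r$.
\end{proof}

\section{The mixing time}

A sample path on which nothing happens makes both missing mass estimates vanish.
This alone forces the factor $\tau$, and no other choice of estimate can remove it.

\begin{theorem}\label{thm:lower}
Let $\cX=\{0,1\}$, let $\cF$ consist of the single function $f(x)=x$, and take
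$g(y,x)=|y-x|$, $\Phi(f,x)=f(x)$, $B=\emptyset$ and $t=1/2$. Fix
$\tau\in\mathbb{N}$ and $\delta\in(0,1)$.

(i) Let $n>\tau$ and $U:\{0,1\}^n\to\mathbb{R}$. Suppose that for every stationary
process with $\varphi(\tau)=0$ the bound $\E[f(X)]\leq\Phi_B(f)+U(\mathbf{X}_1^n)$
holds with probability at least $1-\delta$. Then
\begin{equation*}
U(0,\dots,0)\geq1-\delta^{\tau/(n+\tau-1)} .
\end{equation*}

(ii) If $c<\tau$, then for every sufficiently large $n$ there is a stationary
process with $\varphi(\tau)=0$ for which both inequalities of Theorem
\ref{thm:main} fail with probability greater than $\delta$.
\end{theorem}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be independent bits with $\Pr\{\xi_i=0\}=q\in(0,1)$, and set
\begin{equation*}
X_i=\max\{\xi_i,\dots,\xi_{i+\tau-1}\}.
\end{equation*}
This process is stationary. The variables $X_i$ with $i\leq k-\tau$ involve only
$\xi_1,\dots,\xi_{k-1}$, and those with $i\geq k$ involve only
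$\xi_k,\xi_{k+1},\dots$. Hence $\varphi(\tau)=0$, even for the usual coefficient.

The event $X_1=\dots=X_n=0$ has probability $q^{n+\tau-1}$, which exceeds $\delta$
whenever $q>q_0:=\delta^{1/(n+\tau-1)}$. On this event $\Phi_B(f)=G_t=G=0$, while
both left hand sides in Theorem \ref{thm:main} equal $\pi(\{1\})=1-q^\tau$.

In (i) we must therefore have $U(0,\dots,0)\geq1-q^\tau$ for all $q\in(q_0,1)$, and
we let $q\downarrow q_0$. For (ii) note that $n(1-q_0^\tau)\to\tau\ln(1/\delta)$ as
$n\to\infty$. So for large $n$ some $q\in(q_0,1)$ has
$1-q^\tau>c\ln(1/\delta)/(n-\tau)$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} together settle the original claim.

\begin{corollary}
With $c=e$, each part of Theorem \ref{thm:main} is valid for all stationary
processes and gauge pairs, and all $n$, $B$ and $\delta$, if and only if $\tau\leq2$.
\end{corollary}

For a numerical instance take $\tau=20$, $n=41$, $q=2^{-1/20}$ and $\delta=1/10$.
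With probability $1/8$ the sample consists of zeros. The risk is $1/2$, but
\cite{maurer2023} then bounds it by $e\ln(10)/21<0.3$. The failure can also be
nearly certain. With $n=2\tau+1$ and $q^\tau=1-\epsilon$, the zero path has
probability $(1-\epsilon)^3$ and the risk is $\epsilon$, whereas the claimed bound
tends to $0$ as $\tau\to\infty$. None of this depends on the readings adopted in
Remark 1, because the affected terms are zero under either reading.

The faulty step in \cite{maurer2023} is the identification of
$\E[R_k\mid\sigma_{k-1}]$ with $\E[R_k\mid\sigma_{k-\tau}]$, where
$R_k=\mathbf{1}\{d_k(X_k)>t\}$. In our example, on the event
$X_1=\dots=X_{k-1}=0$, the first is $1-q$ and the second is $1-q^\tau$.

\section{Recurrence}

The motivation in \cite[Section 6]{maurer2023} comes from processes that mix slowly
but move quickly through their state space. By Theorem \ref{thm:lower} (i), a bound
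that only knows the sample and $\varphi(\tau)$ cannot avoid the factor $\tau$ in
general. If quick movement is assumed, however, the additive dependence on $\tau$
can be recovered. The assumption below concerns time averages of the transition
probabilities, as in the Ces\`aro mixing time of \cite{levin2017}. The proof is in
Section \ref{app:recurrence}.

\begin{theorem}\label{thm:recurrence}
In the setting of Theorem \ref{thm:main}, let $s\leq\tau$ be a positive divisor of
$n-\tau$, let $\kappa>0$, and suppose that for all $k\in\mathbb{N}$ and $A\in\sigma$
\begin{equation}\label{eq:recurrence}
\frac1s\sum_{i=1}^s\Pr\{X_{k+i}\in A\mid\sigma_k\}\geq\kappa\,\pi(A)
\quad\text{almost surely}.
\end{equation}
Then (i) and (ii) hold with their right hand sides replaced, respectively, by
\begin{equation*}
\frac1\kappa\left(2G_t+\frac{4s\ln(1/\delta)}{3(n-\tau)}\right)
\quad\text{and}\quad
\Phi_B(f)+\frac1\kappa\left(2G+\|g\|_\infty\frac{4s\ln(1/\delta)}{3(n-\tau)}\right).
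\end{equation*}
\end{theorem}

Consider the chain from \cite[Section 6]{maurer2023}, which advances one step
around an $N$-cycle with probability $1-p$ and otherwise restarts at a uniformly
chosen state. Any $N$ consecutive steps without a restart visit each state once, so
\eqref{eq:recurrence} holds with $s=N$ and $\kappa=(1-p)^N$. As $p\to0$ the mixing
time diverges, yet $\kappa\to1$ and the confidence term remains of order
$N\ln(1/\delta)/(n-\tau)$.

\section{Conclusion and limitations}

The generalization bound for gauge pairs
\begin{itemize}
\item has a short proof that treats excess loss and risk together,
\item holds with the constants of \cite{maurer2023} for $\tau\leq2$, and
\item holds for every $\tau$ with a best constant $c$ between $\tau$ and $4\tau/3$.
\end{itemize}
The limitations are that
\begin{itemize}
\item for $\tau\geq3$ our theorem is necessarily weaker than the one claimed in
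\cite{maurer2023},
\item additive dependence on $\tau$ needs a further assumption, such as
\eqref{eq:recurrence}, and
\item we have not determined the exact value of the best constant.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{freedman1973}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson
approximation as a by-product.
\emph{The Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix

\section{Remaining proofs}

\subsection{Proof of Lemma \ref{lem:mixing}}\label{app:mixing}

Fix $C\in\sigma_{k-\tau}$. We have to show
\begin{equation}\label{eq:tested}
\E\bigl[\mathbf{1}_C\,\bigl(h(X_k)-\pi(h)+\varphi(\tau)\bigr)\bigr]\geq0 .
\end{equation}
First let $h$ be the indicator of $\bigcup_jC_j\times A_j$, where the
$C_j\in\sigma_{k-\tau}$ form a finite partition of $\Omega$ and $A_j\in\sigma$. The
left hand side is then
\begin{equation*}
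\sum_{j:\,\Pr(C\cap C_j)>0}\Pr(C\cap C_j)
\bigl(\Pr\{X_k\in A_j\mid C\cap C_j\}-\pi(A_j)+\varphi(\tau)\bigr),
\end{equation*}
and each term is nonnegative by \eqref{eq:phi}. Such unions form an algebra that
generates $\sigma_{k-\tau}\otimes\sigma$, and \eqref{eq:tested} is preserved under
bounded pointwise limits. By the monotone class theorem it holds for all measurable
indicators. For general $h$ write $h=\int_0^1\mathbf{1}\{h>r\}\,dr$ and apply
Fubini's theorem. \qed

\subsection{Proof of Theorem \ref{thm:recurrence}}\label{app:recurrence}

The steps of Section \ref{app:mixing} (finite partitions, monotone limits, level
sets) extend \eqref{eq:recurrence} to
\begin{equation*}
\frac1s\sum_{i=1}^s\E[h(X_{k+i})\mid\sigma_k]\geq\kappa\,\pi(h)
\end{equation*}
for every $\sigma_k\otimes\sigma$-measurable $h$ with values in $[0,1]$. Let
$J=(n-\tau)/s$ and $k_j=\tau+js$ for $0\leq j\leq J$. For nondecreasing
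$u:[0,\infty]\to[0,1]$ and $j\in[J]$ put
\begin{equation*}
Q_j=\frac1s\sum_{k=k_{j-1}+1}^{k_j}u(d_{k_j}(X_k))
\leq\frac1s\sum_{k=k_{j-1}+1}^{k_j}u(d_k(X_k)).
\end{equation*}
Since $k_j-\tau\leq k_{j-1}$, the function $d_{k_j}$ is determined by
$\mathbf{X}_1^{k_{j-1}}$. Hence
\begin{equation*}
\E[Q_j\mid\sigma_{k_{j-1}}]\geq\kappa\,\pi(u\circ d_{k_j})\geq\kappa\,\pi(u\circ d_n).
\end{equation*}
Apply Lemma \ref{lem:tail} with lag $1$ to the $Q_j$ and the filtration
$\sigma_{k_0}\subseteq\dots\subseteq\sigma_{k_J}$, and divide by $J$. With
probability at least $1-\delta$,
\begin{equation*}
\kappa\,\pi(u\circ d_n)\leq\frac2{n-\tau}\sum_{k=\tau+1}^nu(d_k(X_k))
+\frac{4s\ln(1/\delta)}{3(n-\tau)} .
\end{equation*}
Use this in place of \eqref{eq:master}, with the same two choices of $u$. \qed

\subsection{The two misprints}\label{app:misprints}

If either misprint of Remark 1 is taken literally, the resulting statement fails for
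every $\tau$ and every constant $c$. In both examples $B=\emptyset$ and
$\xi_1,\xi_2,\dots$ are independent and uniform on $[0,1]$.

\textbf{The range of the minimum.} Let $X_i=\xi_i$, let $g$ be the discrete metric,
let $\cF$ consist of the indicators of complements of finite sets, and let
$\Phi(f,x)=f(x)$. The function that vanishes exactly on the sample has risk $1$ and
$\Phi_B(f)=0$. If the minimum in (ii) runs over $[n-\tau]$, then all summands with
$k\leq n-\tau$ vanish. The bound is then at most
$(2\tau+c\ln(1/\delta))/(n-\tau)$, which tends to $0$.

\textbf{The gap in the mixing coefficient.} Let $\cX=[0,1]^{\tau+1}$, with
coordinates $x^0,\dots,x^\tau$, and let $X_k=(\xi_k,\dots,\xi_{k+\tau})$. Then $X_k$
is independent of $(X_i)_{i<k-\tau}$, so the coefficient as printed in
\cite{maurer2023} is zero. For $y\neq x$ let $g(y,x)=1/4$ if $y^0=x^\tau$ and
$g(y,x)=1$ otherwise, and let $g(x,x)=0$. For finite $S\subset[0,1]$ define
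\begin{equation*}
f_S(y)=\mathbf{1}\{y^0\notin S\},\qquad
\Phi(f_S,x)=\mathbf{1}\{x^0\notin S\text{ or }x^\tau\notin S\}.
\end{equation*}
This is a gauge pair for the class of all $f_S$. Indeed, if $f_S(y)=1$ and
$\Phi(f_S,x)=0$, then $y^0$ differs from both $x^0$ and $x^\tau$, so $g(y,x)=1$.
Since $g(X_k,X_{k-\tau})\leq1/4$, we have $G_{1/2}=0$ and $G\leq1/4$. Now take
$S=\{\xi_1,\dots,\xi_{n+\tau}\}$ and $t=1/2$. Then $\Phi_B(f_S)=0$, and both left
hand sides in Theorem \ref{thm:main} equal $1$. With the printed coefficient both
right hand sides are at most $1/2+c\ln(1/\delta)/(n-\tau)$, which is less than $1$
for large $n$.

\end{document}
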